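# Turning Any Interference into Gaussian Noise Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the server of an analog over-the-air learning system can convert arbitrary additive interference into Gaussian noise. From one observation $x+\xi$ of a signal with $|x|\le B$, a randomized receiver produces a sample within total variation $\epsilon$ of $\mathcal N(x,s^2)$. The interference needs no moments, symmetry, or density. Let $\delta\le B$ be a level that $|\xi|$ exceeds with probability at most $1/10$, and let $\ell=\ln(1/\epsilon)$. The receiver attains
$$s\asymp\sqrt\ell\,\Big(B+\frac{\delta\ell}{\ln(e+\delta\ell/B)}\Big),$$
and we prove that this is optimal in the worst case. Consequently, any training algorithm placed behind the receiver behaves as it would over a Gaussian channel whose variance is polylogarithmic in the number of rounds $T$. In particular, AdaGrad and Adam converge at the rate $\tilde{\mathcal O}(T^{-1/2})$ under every interference law. For $\alpha$-stable interference, we determine the exact order of the optimal variance for all $0<\alpha<2$, and the exact minimax rate of strongly convex training with bounded signals. Tail indices below one are as easy for such training as Gaussian noise, and the hardest index is $\sqrt2$.

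**Index Terms.** Federated learning, over-the-air computing, heavy-tailed noise, channel emulation, minimax rate.

## I. Introduction

### A. Motivation

In analog over-the-air (OTA) federated learning, clients transmit their gradients simultaneously and the channel adds them. Most of the theory models the disturbance as Gaussian [4]. Some schemes depend on this law itself, for example those that reuse channel noise for Bayesian sampling [5].

Interference in a shared spectrum is impulsive, however, and is usually modeled as $\alpha$-stable. This has led to a second theory, built one algorithm at a time. Wang *et al.* [1] adapted AdaGrad and Adam to stable interference and reported the rate $\mathcal O(\ln T/T^{1-1/\alpha})$ for AdaGrad. They concluded that heavier tails slow training, as do [2] and the recent survey [3]. They also suggested that their framework should accommodate any adaptive optimizer.

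Two questions follow. Can all optimizers, with all their Gaussian-channel guarantees, be carried over to heavy-tailed interference at once? If so, what is the unavoidable price, and how does it depend on the tail index?

The usual remedies do not achieve such a transfer. Clipping leaves a bias and a non-Gaussian, signal-dependent error. Masking stable impulses with added Gaussian noise takes a variance polynomial in $1/\epsilon$. We use a feature of the model in [1]: the gradients are bounded entry by entry, and the heavy tail enters only afterwards, as an independent additive term.

### B. Main Contributions

- **A universal receiver with an optimal price.** One receiver emulates a Gaussian channel under every interference law (Theorem 1). Its variance is minimax optimal up to an absolute constant, jointly in $B$, $\delta$, and $\epsilon$. It uses no extra channel resources if the law is known. Otherwise, it uses $\mathcal O(\ell)$ silent samples per entry.

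- **A transfer theorem.** The whole trajectory of any training procedure is close in total variation to its trajectory over a Gaussian channel (Theorem 2). For AdaGrad, the exponent $1-1/\alpha$ of [1] becomes $1/2$, even when the interference has no mean (Corollary 1).

- **The exact role of the tail index.** For stable interference, we prove matching upper and lower bounds, including all logarithms, for emulation (Theorem 3) and for strongly convex training (Theorem 4). Both have a phase transition at $\alpha=1$.

### C. Notation

Bold letters denote vectors. We write $\mathrm{TV}$ for total variation distance, $[t]_\pm=\max\{\pm t,0\}$, $\operatorname{sinc}t=\sin t/t$, and $\hat g(\omega)=\int g(x)e^{-\mathrm i\omega x}dx$. The variable $U$ is standard normal with density $\varphi$ and is independent of everything else. The Hermite polynomials $\mathrm{He}_j(u)=\mathbb E(u+\mathrm iU)^j$ satisfy
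$$\sum_{j\ge0}\mathrm{He}_j(u)\frac{v^j}{j!}=e^{uv-v^2/2},\qquad \mathbb E[\mathrm{He}_j(U)\mathrm{He}_n(U)]=j!\,\mathbb 1\{j=n\}.$$
For $\alpha>1$, we put $\gamma=\alpha/(\alpha-1)$. Positive constants $K,c$ may change from line to line. These constants, and those in $\asymp$, are absolute in the results on arbitrary interference. For stable interference they may depend on $\alpha$ and $B$, unless stated otherwise.

## II. Related Work

OTA learning under heavy tails has been studied through gradient descent [2], adaptive stepsizes [1], median-anchored clipping [6], and variance reduction [7]. Each analysis concerns a particular update rule. The bounds in [1] assume a finite $\alpha$-th moment, which a stable law with $\alpha<2$ lacks, and the Adam bound there has a term that does not vanish for fixed $\beta_2$. We do not use those bounds.

In stochastic optimization with only a finite $p$-th noise moment, the optimal rate for the squared gradient norm is $T^{-2(p-1)/(3p-2)}$ [8], and AdaGrad converges for $p>4/3$ [9]. Faster rates are known under additional structure, such as symmetry or near-symmetry [10], [11]. Fading makes the total OTA noise skewed and dependent on the current model. Receiver-side processing that restores unbiasedness over a quantized channel appears in [12].

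Emulating one channel by another is a question about Le Cam deficiency [13]. Reductions for two signal values are standard in average-case complexity [14]. The closest work is that of Lou, Bresler, and Pananjady [15], who transform one Laplace, Erlang, or uniform location observation into a Gaussian one. We borrow their device of sampling from the positive part of a signed kernel. Their kernels are specific to those three light-tailed families. We know of no earlier single-observation reduction over an interval of signal values that covers arbitrary noise and has a matching converse.

Several other ingredients have precedents. Fourier inversion on band-limited functions and iterated bias correction are used for functional estimation in [16], [17]. Cutoffs made by repeated convolution are classical [18, Sec. 1.3]. Our converses use analytic extrapolation, as studied in [19], and the duality between estimators and two-point lower bounds [20].

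## III. System Model

As in [1], a server and $N$ clients minimize $f=\frac1N\sum_{n=1}^Nf_n$ over $\mathbb R^d$. In round $t$, the server broadcasts $\boldsymbol w_t$ and receives
$$\boldsymbol y_t=\boldsymbol x_t+\boldsymbol\xi_t,\qquad \boldsymbol x_t=\frac1N\sum_{n=1}^Nh_{n,t}\nabla f_n(\boldsymbol w_t),\tag{1}$$
where $h_{n,t}$ is the fading. The interference entries are independent across coordinates and rounds, and independent of all other randomness. Their laws belong to
$$\mathcal P_\delta=\{\text{laws of }\xi:\ \mathbb P(|\xi|>\delta)\le1/10\}.$$
Every law on $\mathbb R$ lies in some $\mathcal P_\delta$. By *stable interference* we mean $\mathbb Ee^{\mathrm i\omega\xi}=e^{-|\omega|^\alpha}$ with $0<\alpha<2$. Other scales follow by rescaling.

A *receiver* is a randomized map from one entry $y=x+\xi$ to a number $z$. It may use *reference samples*, which are fresh independent copies of $\xi$. The server simulates these if it knows the law. Otherwise, it records them while the clients are silent.

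**Definition 1.** A receiver is a *$(B,s,\epsilon)$-emulator* if $\mathrm{TV}(z,\mathcal N(x,s^2))\le\epsilon$ for all $|x|\le B$. For a given interference law, $s_*(B,\epsilon)$ is the infimum of such $s$ over all receivers, including those designed for that law.

Throughout, $\ell=\ln(1/\epsilon)$ and $P\psi(x)=\mathbb E\psi(x+\xi)$.

## IV. Gaussian Emulation Over the Air

The density of $\mathcal N(x,s^2)$ is a power series in $x$. The receiver estimates $x,x^2,\dots,x^k$ almost without bias, inserts the estimates into this series, and samples from the result. The difficulty is to keep the estimates small enough that the series stays nonnegative when an impulse arrives.

### A. Band-Limited Blanking

Fix an integer $k\ge2$, a width $M>0$, and a random variable $V\in[1,2]$. Let $\chi>0$ be independent of $V$, with density $q(t)\propto t^{2k-1}\operatorname{sinc}^{4k}t$. Define
$$W(x)=\mathbb P(MV\chi>|x|),\qquad \phi_j(x)=x^jW(x),\qquad\Omega=4k/M.$$
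Thus $\phi_j$ is the average of $x^j$ blanked at a random threshold. The choice of $q$ makes it band-limited.

### B. Equalization and Sampling

Interference multiplies frequency $\omega$ by $\mathbb Ee^{\mathrm i\omega\xi}$ on average. We undo this with an equalizer $D$. For an arbitrary law, we take references $\xi^{(1)},\dots,\xi^{(m)}$ and set
$$D(\omega)=(m+1)\int_0^1\prod_{n=1}^m\big(1-te^{\mathrm i\omega\xi^{(n)}}\big)\,dt.\tag{2}$$
For known stable interference, we set $D(\omega)=e^{|\omega|^\alpha}$.

**Algorithm 1** (applied independently to each received entry $y$)

1. For $j=1,\dots,k$, compute $\displaystyle\psi_j(y)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\hat\phi_j(\omega)D(\omega)e^{\mathrm i\omega y}d\omega$.
2. Form the polynomial $\displaystyle a(u)=\sum_{j=1}^k\frac{\mathrm{He}_j(u)\,\psi_j(y)}{s^j\,j!}$.
3. Draw $u$ from the density proportional to $\varphi(u)[1+a(u)]_+$ and output $z=su$.

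The optimizer then uses $\boldsymbol z_t$ in place of $\boldsymbol y_t$.

## V. Emulation and Convergence Analysis

### A. Preliminaries

**Lemma 1.** For all real $x$,
$$1-W(x)\le(2|x|/M)^{2k},\qquad W(x)\le(4M/|x|)^{2k}.$$
For $1\le j\le k$, the function $\phi_j$ is integrable, $|\phi_j(x)|\le\min\{|x|,4M\}^j$, and $\hat\phi_j$ vanishes outside $[-\Omega,\Omega]$.

*Proof:* See Appendix A.

**Lemma 2.** Suppose $|x|\le s$ and $|\mathbb E\psi_j(x+\xi)-x^j|\le b_j$. The output of Algorithm 1 satisfies
$$\mathrm{TV}(z,\mathcal N(x,s^2))\le\mathbb E[1+a(U)]_-+\frac12\Big(\sum_{j=1}^k\frac{b_j^2}{s^{2j}j!}+\frac{(x/s)^{2k}}4\Big)^{1/2}.\tag{3}$$

*Proof:* See Appendix B.

The converses rest on a rigidity property: a receiver whose mean response is accurate on $[-B,B]$ can be forced to stay accurate on a much longer interval. For stable interference, its length has order
$$\mathcal M_\alpha(\ell)=\begin{cases}1,&0<\alpha<1,\\ \ln\ell,&\alpha=1,\\ (\ell/\ln\ell)^{1-1/\alpha},&1<\alpha<2.\end{cases}$$

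**Lemma 3.** For sufficiently large $\ell$, one can choose an interference density $p$, a radius $M\ge B$, and a number $\Gamma\ge1$ in either of the following ways:

1. For any $B\ge1$, the density $p$ is symmetric and in $\mathcal P_1$, $M\asymp B+\ell/\ln(e+\ell/B)$, and $\Gamma=40$. The threshold on $\ell$ is absolute.
2. For fixed $B>0$ and $\alpha$, the density $p$ is stable, $M\asymp\mathcal M_\alpha(\ell)$, and $\Gamma=K(1+M)^{1+\alpha}$.

In both cases, the following hold.

(a) Let $\mathbb E|\psi(\xi)|\le1$, and let $F$ be entire with $|F|\le\exp(\ell^{1/3})$ on $|\zeta|\le8M$. If $|P\psi-F|\le e^{-\ell/2}$ on $[-B,B]$, then $|P\psi-F|\le1/4$ on $[-M,M]$.

(b) $s_*(B,\epsilon)\ge M\sqrt\ell/(2\ln(8\Gamma))$.

*Proof:* See Appendix C.

### B. Arbitrary Interference

**Theorem 1.** Let $B\ge\delta>0$ and $\ell\ge1$, and put
$$\bar s=\sqrt\ell\,\Big(B+\frac{\delta\ell}{\ln(e+\delta\ell/B)}\Big).$$

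(a) Run Algorithm 1 with the equalizer (2), $V=1$, and
$$k=\Big\lceil\frac{2\ell}{\ln(e+\delta\ell/B)}\Big\rceil,\quad M=40(B+k\delta),\quad m=\lceil100\ell\rceil,\quad s=40M\sqrt\ell.$$
Then $s\le K\bar s$, and this receiver is a $(B,s,\epsilon)$-emulator for every law in $\mathcal P_\delta$.

(b) If $\ell$ exceeds an absolute constant, some symmetric law in $\mathcal P_\delta$ has $s_*(B,\epsilon)\ge c\bar s$.

*Proof:* See Appendix D.

**Remark 1.** For fixed $B/\delta$, the minimax variance has order $\delta^2\ell^3/\ln^2\ell$. The receiver does not estimate a tail index, which the method of [1] requires.

**Remark 2.** Processing many entries jointly, with total error $\epsilon$, cannot beat the converse. A block receiver becomes a scalar one when its other inputs are simulated. Part (b) also shows that the amplitude bound cannot be dropped.

### C. Training Behind the Receiver

A *training procedure* is any rule that forms $\boldsymbol x_t$ from $\boldsymbol z_0,\dots,\boldsymbol z_{t-1}$ and its own randomness, which includes fading and data sampling. Its *transcript* consists of this randomness and all pairs $(\boldsymbol x_t,\boldsymbol z_t)$ with $t<T$.

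**Theorem 2.** Let $\mathbb Q$ be the law of the transcript when each entry passes through a $(B,s,\epsilon)$-emulator. Let $\mathbb Q_G$ be its law over the channel $\boldsymbol z_t=\boldsymbol x_t+\mathcal N(0,s^2I)$. For every training procedure,
$$\mathrm{TV}(\mathbb Q,\mathbb Q_G)\le dT\epsilon+\mathbb Q_G\big(\max_{t<T}\|\boldsymbol x_t\|_\infty>B\big).$$

*Proof:* See Appendix E.

**Remark 3.** Taking $\epsilon$ polynomially small in $dT$ keeps $s$ polylogarithmic. Any statement about the probability of an event then transfers at noise level $s$. This includes last-iterate bounds, escape from saddle points, and the accuracy of a Langevin sampler.

As an example, consider the entrywise updates
$$\boldsymbol v_t=\beta_2\boldsymbol v_{t-1}+\boldsymbol z_t^2,\qquad\boldsymbol w_{t+1}=\boldsymbol w_t-\eta_t\frac{\boldsymbol z_t}{\sqrt{\boldsymbol v_t+\varepsilon_0}},\qquad\boldsymbol v_{-1}=0,$$
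with fixed $\eta,\varepsilon_0>0$. AdaGrad has $\beta_2=1$ and $\eta_t=\eta$. Momentum-free Adam, parametrized as in [21], has $\beta_2=1-1/T$ and $\eta_t=\eta(1-\beta_2^{t+1})^{1/2}$.

**Corollary 1.** In (1), suppose that $f$ is bounded below, $\nabla f$ is Lipschitz, and $\|\nabla f_n\|_\infty\le C$. Suppose the fading is i.i.d. with positive mean and $\mathbb P(|h|>t)\le2e^{-t/h_0}$. Use the receiver of Theorem 1 with $\epsilon=1/(dT^2)$ and $B=\max\{\delta,Ch_0\ln(2NT^2)\}$. Then, as $T\to\infty$, both methods satisfy
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\boldsymbol w_t)\|_2^2=\mathcal O\Big(\frac{\ln^5T}{\sqrt T}\Big),$$
uniformly over all interference laws in $\mathcal P_\delta$.

*Proof:* See Appendix E.

**Remark 4.** The assumptions on the losses are those of [1]. The fading condition is stronger than finite variance, but it covers Rayleigh, Rician, and Nakagami channels.

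### D. Stable Interference

Here a smoother window pays off. With independent $Y_n$ uniform on $[-1,1]$, let
$$\Sigma_k=\sum_{n=1}^kn^{-1/\alpha},\qquad V=\frac32+\frac{Y_0}4+\sum_{n=1}^k\frac{n^{-1/\alpha}}{4\Sigma_k}Y_n,\qquad\tau=2e.\tag{4}$$

**Lemma 4.** Use (4) and $D(\omega)=e^{|\omega|^\alpha}$. Then $P\psi_j=\phi_j$. Moreover, there are $M_0,K_0\ge1$, depending only on $\alpha$, such that
$$\|\psi_j-\phi_j\|_\infty\le K_0M^{-\alpha/2}e^{3r}\,j!\,(\tau M/r)^j$$
whenever $M_0\Sigma_k\le M\le k$, $1\le j\le k$, and $0<r\le M$.

*Proof:* See Appendix F.

**Theorem 3.** Fix $B>0$. Under stable interference, as $\epsilon\to0$,
$$s_*^2(B,\epsilon)\asymp\begin{cases}\ell,&0<\alpha<1,\\ \ell\,(\ln\ell/\ln\ln\ell)^2,&\alpha=1,\\ \ell^{\,3-2/\alpha}/(\ln\ell)^{4-2/\alpha},&1<\alpha<2.\end{cases}$$
Algorithm 1 attains these orders without reference samples.

*Proof:* See Appendix G.

**Remark 5.** On $(1,2)$, heavier tails are asymptotically cheaper to remove. A larger $\alpha$ gives a smoother density, which lengthens the interval in Lemma 3. The constants are not uniform as $\alpha\to2$, where no conversion is needed.

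If an optimizer needs only a nearly unbiased gradient, it can use $\psi_1$ directly and pay less. Let $\mathcal W=[-B/2,B/2]^d$. An *instance* consists of a differentiable, $1$-strongly convex $f$ on $\mathcal W$ and, for each broadcast $\boldsymbol w_t\in\mathcal W$, a fresh signal $\boldsymbol x_t$ with mean $\nabla f(\boldsymbol w_t)$ and $\|\boldsymbol x_t\|_\infty\le B$. This covers bounded fading and minibatch gradients. Let $\boldsymbol w^*$ minimize $f$ on $\mathcal W$.

**Theorem 4.** Under stable interference, for all $d$ and all sufficiently large $T$,
$$\inf_{\text{server algorithms}}\ \sup_{\text{instances}}\mathbb E\|\boldsymbol w_T-\boldsymbol w^*\|_2^2\asymp\frac dT\times\begin{cases}1,&0<\alpha<1,\\ \ln\ln T,&\alpha=1,\\ \Big(\dfrac{\ln T}{\ln\ln T}\Big)^{3-\alpha-2/\alpha},&1<\alpha<2.\end{cases}$$

*Proof:* See Appendix H.

**Remark 6.** For $\alpha<1$ this is the Gaussian rate, although the interference has no mean. The exponent $3-\alpha-2/\alpha$ peaks at $\alpha=\sqrt2$, where it equals $3-2\sqrt2\approx0.17$. The lower bound uses data-sampling noise. We do not claim it for exact client gradients with a known fading law.

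## VI. Conclusion

A receiver can turn any independent additive interference on a bounded signal into Gaussian noise at a polylogarithmic cost in variance. We found the exact order of this cost, both in the worst case and for every symmetric stable law. Gaussian-channel guarantees therefore extend to impulsive channels without a new analysis for each optimizer. For bounded signals, the polynomial slowdown attributed to the tail index is avoidable.

The results are theoretical, and the constants are large and unoptimized. Practical designs remain open, as does interference that is dependent across entries.

## Appendix

### A. Proof of Lemma 1

The normalizing constant of $q$ is at least $\int_0^1t^{2k-1}(\sin1)^{4k}dt\ge4^{-k}/(2k)$. Hence $q(t)\le2k\,4^k\min\{t^{2k-1},t^{-2k-1}\}$, and
$$\max\{\mathbb P(\chi\le1/t),\ \mathbb P(\chi\ge t)\}\le(2/t)^{2k},\qquad t>0.\tag{5}$$
Since $1\le V\le2$, this gives both bounds on $W$. The bound on $\phi_j$ follows, as does integrability, because $2k-j\ge2$.

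The function $q$ extends to an odd entire function of exponential type $4k$. By oddness, $W(x)=1-\mathbb E\int_0^{x/(MV)}q(t)\,dt$ for every real $x$. Thus $W$ and $\phi_j$ are entire of type at most $\Omega$. The Paley–Wiener theorem gives the support of $\hat\phi_j$. ∎

### B. Proof of Lemma 2

Condition on the $\psi_j$. We have $\int\varphi(1+a)=1$. If $\nu=\int\varphi[1+a]_-$, then $z/s$ has density $\varphi[1+a]_+/(1+\nu)$, whose $L^1$ distance from $\varphi(1+a)$ is $2\nu$. Averaging gives the first term of (3).

The density of $\mathcal N(x/s,1)$ is $\varphi(u)\sum_{j\ge0}\mathrm{He}_j(u)(x/s)^j/j!$. By Cauchy–Schwarz and orthogonality, its squared $L^1$ distance from $\varphi(1+\mathbb Ea)$ is at most
$$\sum_{j=1}^k\frac{b_j^2}{s^{2j}j!}+\sum_{j>k}\frac{(x/s)^{2j}}{j!}.$$
Finally, $|x|\le s$ and $\sum_{j>2}1/j!<1/4$. ∎

### C. Proof of Lemma 3

*An extrapolation inequality.* Let $g$ be holomorphic near the disc $|\zeta|\le8M$, with $|g|\le J$ on the disc and $|g|\le\eta$ on $[-B,B]$, where $B\le M$. For every integer $k\ge0$,
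$$|g|\le(2M/B)^k\eta+4^{-k}J\quad\text{on }[-M,M].\tag{6}$$
Indeed, the Taylor polynomial $g_k$ of degree $k$ satisfies $|g(x)-g_k(x)|\le\frac J7(\frac{|x|}{8M})^k$ for $|x|\le M$. So $|g_k|\le\eta+\frac J7(\frac B{8M})^k$ on $[-B,B]$. By Chebyshev's extremal inequality, its maximum on $[-M,M]$ is at most $(2M/B)^k$ times this. Adding the remainder proves (6).

We apply (6) to $g=P\psi-F$, where $P\psi(\zeta)=\int\psi(y)p(y-\zeta)dy$. Whenever $p$ is holomorphic and $|p(y-\zeta)|\le A(\zeta)p(y)$ with $A$ locally bounded, $P\psi$ is holomorphic and $|P\psi|\le A$.

*Part (a), case 1.* Let
$$p_0(y)\propto\frac{\cosh1-\cos\lambda y}{1+\lambda^2y^2},$$
where the absolute constant $\lambda\ge1$ is large enough that $p_0$ gives $[-1,1]$ mass at least $0.95$. The numerator cancels both poles, so $p_0$ is entire. Also, $p_0(y)\asymp(1+\lambda^2y^2)^{-1}$ on $\mathbb R$, and $|p_0(\zeta)|\le Ke^{\lambda|\operatorname{Im}\zeta|}/(1+\lambda^2|\zeta|^2)$. Therefore $|p_0(y-\zeta)|\le Ke^{2\lambda|\zeta|}p_0(y)$. Set
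$$k=\Big\lfloor\frac{\ell}{8\ln(e+\ell/B)}\Big\rfloor,\quad M=\max\Big\{B,\frac k{16\lambda}\Big\},\quad p(y)=\frac{39}{41}\sum_{n\in\mathbb Z}40^{-|n|}p_0(y-nM).$$
This density is symmetric, and it lies in $\mathcal P_1$ because $0.95\cdot39/41>0.9$. It satisfies $|p(y-\zeta)|\le Ke^{2\lambda|\zeta|}p(y)$ and $p(y-M)\le40p(y)$.

If $M=B$, claim (a) is immediate. Otherwise, $|P\psi|\le Ke^k$ on $|\zeta|\le8M$, and $(2M/B)^k\le e^{\ell/8}$. Then (6) gives
$$|g|\le e^{-3\ell/8}+4^{-k}\big(Ke^k+e^{\ell^{1/3}}\big)\le1/4\tag{7}$$
for large $\ell$, since $k\ge\ell/(9\ln\ell)$ uniformly in $B\ge1$.

*Part (a), case 2.* We use two classical facts [22], [23]. The stable density satisfies $p(y)\asymp(1+|y|)^{-1-\alpha}$, and it is a scale mixture of centered Gaussian densities. The first fact gives
$$p(y-x)\le K(1+|x|)^{1+\alpha}p(y),\qquad x,y\in\mathbb R.\tag{8}$$

For $\alpha<1$, take $M=B$.

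For $\alpha>1$, the function $p(\zeta)=\frac1\pi\int_0^\infty\cos(\omega\zeta)e^{-\omega^\alpha}d\omega$ is entire. Young's inequality gives $|p(y+\mathrm iv)|\le Ke^{K|v|^\gamma}$. The Gaussian mixture formula continues analytically to the sectors $|v|<|y|$. When $y^2>2v^2$, it gives $|p(y+\mathrm iv)|\le p(y/\sqrt2)\le Kp(y)$. When $y^2\le2v^2$, we have $p(y)\ge c(1+|v|)^{-3}$. Combining these bounds with (8),
$$|p(y-\zeta)|\le Ke^{K|\zeta|^\gamma}p(y).$$
Take $k=\lfloor\ell/(8\ln\ell)\rfloor$ and $M=ck^{1/\gamma}$, with $c$ so small that $K(8M)^\gamma\le k$. For large $\ell$ we have $2\le2M/B\le\ell$, and (7) holds again.

For $\alpha=1$, put $b=\min\{B,1/32\}$ and $M=\frac b2\log_2\ell$. The Cauchy density satisfies $|p(y-\zeta)|\le KM^2p(y)$ for $|\zeta|\le8M$ and $|\operatorname{Im}\zeta|\le1/2$. So $|g|\le J:=2e^{\ell^{1/3}}$ there.

Suppose $|g|\le\eta J$ on $[x_0-b,x_0+b]$, with $|x_0|\le M$ and $\eta\le1$. Apply (6) around $x_0$, with $(b,2b)$ in place of $(B,M)$ and with $4^k\le\eta^{-1/2}<4^{k+1}$. It gives $|g|\le5\sqrt\eta\,J$ on $[x_0-2b,x_0+2b]$. Start from $\eta=e^{-\ell/2}$ and take $n=\lceil M/b\rceil$ steps in each direction. Since $2^n\le2\sqrt\ell$, on $[-M,M]$ we obtain
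$$|g|\le25J\exp(-2^{-n}\ell/2)\le25Je^{-\sqrt\ell/4}\le1/4.$$

*Part (b).* In both cases $p(y-M)\le\Gamma p(y)$. Put $u_1=\sqrt\ell/2$ and $\kappa=\ln(8\Gamma)=\mathcal O(\ln\ell)$. Suppose an emulator exists with $s\le Mu_1/\kappa$. By adding independent Gaussian noise, we may assume equality. With $Q=\mathbb P(U>u_1)$, define
$$\psi(y)=\frac{\mathbb P(z>su_1\mid y)}{2Q},\qquad F(\zeta)=\frac12\,\mathbb E\big[e^{U\zeta/s-\zeta^2/(2s^2)}\,\big|\,U>u_1\big].$$
For real $x$, $F(x)=\mathbb P(x+sU>su_1)/(2Q)$. For large $\ell$ we have $Q\ge e^{-\ell/2}$. Hence $|P\psi-F|\le e^{-\ell/2}$ on $[-B,B]$, and in particular $\mathbb E\psi(\xi)\le1$.

Given $U>u_1$, the excess $U-u_1$ is stochastically smaller than an exponential variable of rate $u_1$. Put $\theta=8\kappa/u_1=o(1)$. On $|\zeta|\le8M$,
$$|F(\zeta)|\le\frac{e^{8\kappa+\theta^2/2}}{2(1-\theta/u_1)}\le e^{\ell^{1/3}}.$$
Also, $F(M)\ge\frac12e^{\kappa-\kappa^2/(2u_1^2)}\ge3\Gamma$. Part (a) now gives $P\psi(M)\ge3\Gamma-1/4$. But $\psi\ge0$, so $P\psi(M)\le\Gamma\,\mathbb E\psi(\xi)\le\Gamma$. This is a contradiction. ∎

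### D. Proof of Theorem 1

Part (b) is case 1 of Lemma 3(b), after rescaling $\delta$ to one.

For part (a), put $\rho=\delta\ell/B\le\ell$. Then $k\ge2$ and $s\le3200\,\bar s$. Moreover,
$$\frac M{2B}\ge\frac{20(1+\rho)}{\ln(e+\rho)}\ge\sqrt{e+\rho},\qquad\text{so}\qquad(2B/M)^k\le\epsilon.$$

*Size of the estimates.* Write $\mathsf S_vg(x)=g(x+v)$. By (2),
$$\psi_j=(m+1)\int_0^1\prod_{n=1}^m(I-t\mathsf S_{\xi^{(n)}})\phi_j\,dt.$$
Bernstein's inequality states that $\|g'\|_\infty\le\Omega\|g\|_\infty$ for bounded $g$ with spectrum in $[-\Omega,\Omega]$. For such $g$,
$$\|(I-t\mathsf S_v)g\|_\infty\le\big(1-t+t\min\{2,\Omega|v|\}\big)\|g\|_\infty,\qquad0\le t\le1.\tag{9}$$
Let $r_n=\min\{2,\Omega|\xi^{(n)}|\}$. Lemma 1 and (9) give
$$\|\psi_j\|_\infty\le\Lambda(4M)^j,\qquad\Lambda=(m+1)\int_0^1\prod_{n=1}^m(1-t+tr_n)\,dt.$$
Since $\Omega\delta\le1/10$, we have $\mathbb Er_n\le0.3$ and $\mathbb Er_n^2\le0.41<4/9$. Minkowski's inequality and independence yield
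$$(\mathbb E\Lambda^2)^{1/2}\le(m+1)\int_0^1(1-t/3)^mdt\le3.$$
If the average of the $r_n$ is at most $1/2$, the arithmetic–geometric mean inequality gives $\Lambda\le2$. Hoeffding's inequality therefore shows that $\mathbb P(\Lambda>2)\le e^{-m/50}\le\epsilon^2$.

*Bias.* By independence,
$$\mathbb E\psi_j(x+\xi)=(m+1)\int_0^1P(I-tP)^m\phi_j(x)\,dt=\phi_j(x)-(I-P)^{m+1}\phi_j(x).$$
The operator $(I-P)^{m+1}$ is the expectation of a product of $m+1$ independent copies of $I-\mathsf S_\xi$. By (9) with $t=1$, the last term is at most $0.3^{m+1}(4M)^j$ in absolute value. For $|x|\le B$, Lemma 1 gives $|\phi_j(x)-x^j|\le\epsilon^2B^j$. So we may take $b_j=2\epsilon(4M)^j$.

Put $\vartheta=4M/s=1/(10\sqrt\ell)$. The second term of (3) is at most
$$\frac\epsilon2\big(4(e^{\vartheta^2}-1)+1/4\big)^{1/2}<\frac\epsilon2.$$

*Positivity.* Since $|\mathrm{He}_j(u)|\le\mathbb E(|u|+|U|)^j$, for $|u|\le2\sqrt\ell$ we have
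$$|a(u)|\le\Lambda\big(e^{\vartheta|u|}\,\mathbb Ee^{\vartheta|U|}-1\big)\le\Lambda(1.1e^{0.2}-1)\le\Lambda/2.$$
Thus $1+a(U)<0$ requires $\Lambda>2$ or $|U|>2\sqrt\ell$, an event of probability at most $2\epsilon^2$. By orthogonality, $\mathbb Ea(U)^2\le9(e^{\vartheta^2}-1)<0.1$. Cauchy–Schwarz gives $\mathbb E[1+a(U)]_-\le\sqrt{0.2}\,\epsilon<\epsilon/2$. Lemma 2 completes the proof. ∎

### E. Proofs of Theorem 2 and Corollary 1

Run the two systems with the same procedure randomness. As long as their transcripts agree and $\|\boldsymbol x_t\|_\infty\le B$, the $d$ outputs of round $t$ can be coupled to agree except with probability $d\epsilon$. A union bound over the rounds proves Theorem 2.

For the corollary, we use [21, Theorems 1 and 2] in the following form. Let $F$ be $L$-smooth and bounded below by $F_*$. Suppose fresh unbiased stochastic gradients are bounded in sup norm by $R-\sqrt{\varepsilon_0}$. For $T\ge2$, both methods satisfy
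$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\boldsymbol w_t)\|_2^2\le\frac{2R(F(\boldsymbol w_0)-F_*)}{\eta\sqrt T}+\frac{4dR^2+\eta dRL}{\sqrt T}\Big(2+\ln\Big(1+\frac{TR^2}{\varepsilon_0}\Big)\Big).\tag{10}$$

Let $\bar h=h_0\ln(2NT^2)$. All fading coefficients satisfy $|h|\le\bar h$ except with probability $1/T$. By Theorem 2, the actual run is within total variation $2/T$ of the Gaussian run.

In the Gaussian run, condition each fading coefficient on $|h|\le\bar h$, and each noise entry on having magnitude at most $s\sqrt{2\ell}$. This changes the law by at most $2/T$ and preserves independence. Now $\boldsymbol z_t$ is an unbiased gradient of $F=\mu_Tf$, where $\mu_T=\mathbb E[h\mid|h|\le\bar h]\to\mathbb Eh>0$. So (10) applies with
$$R=B+s\sqrt{2\ell}+\sqrt{\varepsilon_0}=\mathcal O(\ln^2T).$$
Since $\|\nabla f\|_2^2\le dC^2$, returning to the actual run adds at most $4dC^2/T$. ∎

### F. Proof of Lemma 4

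Constants in this proof depend only on $\alpha$. Fourier inversion gives $P\psi_j=\phi_j$ and
$$\|\psi_j-\phi_j\|_\infty\le\int_{-\Omega}^\Omega|\hat\phi_j(\omega)|\,(e^{|\omega|^\alpha}-1)\,d\omega.\tag{11}$$
Let $\beta(t)=\mathbb P(V>|t|)$, which is supported in $[-2,2]$. Then $W(x)=\mathbb E\beta(x/(M\chi))$, so
$$\hat\phi_j(\omega)=\mathrm i^j\,\mathbb E\big[(M\chi)^{j+1}\hat\beta^{(j)}(M\chi\omega)\big],\tag{12}$$
where
$$\hat\beta(\zeta)=3\operatorname{sinc}\frac{3\zeta}2\,\operatorname{sinc}\frac\zeta4\,\prod_{n=1}^k\operatorname{sinc}\frac{n^{-1/\alpha}\zeta}{4\Sigma_k}.$$
We have $|\operatorname{sinc}\zeta|\le e^{|\operatorname{Im}\zeta|}\min\{1,1/|\zeta|\}$. At least $\min\{k,(|\zeta|/(4e\Sigma_k))^\alpha\}-1$ factors of the product have an argument of modulus at least $e$. With $M_0=4^{1+1/\alpha}e\tau$, it follows that
$$|\hat\beta(\zeta)|\le\frac{Ke^{2|\operatorname{Im}\zeta|}}{1+|\zeta|^2}\exp\big(-\min\{k,\,4(\tau|\zeta|/M)^\alpha\}\big).\tag{13}$$
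Also, $\Sigma_k\ge k^{1-1/\alpha}$ implies $\Omega^\alpha\le k/4$. We split the expectation in (12) into two parts.

*The event $1/\tau\le\chi\le\tau$.* Let $|\omega|\le\Omega$, $t=M\chi\omega$, and $|\zeta-t|=r\le M$. Since $|\zeta|^\alpha\ge|t|^\alpha/2-r^\alpha$, the minimum in (13) is at least $2|\omega|^\alpha-4\tau^2$. Moreover, $1+t^2\le4e^r(1+|\zeta|^2)$. Cauchy's estimate gives
$$|\hat\beta^{(j)}(t)|\le K\,j!\,r^{-j}e^{3r}\,\frac{e^{-2|\omega|^\alpha}}{1+t^2}.$$
Now $e^{-2|\omega|^\alpha}(e^{|\omega|^\alpha}-1)\le|\omega|^{\alpha/2}$, and because $\alpha<2$,
$$\int\frac{M\chi\,|\omega|^{\alpha/2}}{1+(M\chi\omega)^2}\,d\omega=K(M\chi)^{-\alpha/2}.$$
This event therefore contributes at most $KM^{-\alpha/2}e^{3r}j!(\tau M/r)^j$ to (11).

*The complementary event.* On the real line, $|\hat\beta^{(j)}|\le4\cdot2^j$. Integrating (5) gives
$$\mathbb E\big[\chi^{j+1};\,\chi\notin[1/\tau,\tau]\big]\le e^{-2k}+\frac{2k}{2k-j-1}\tau^{j+1}e^{-2k}\le5\tau^{j+1}e^{-2k}.$$
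The band has length $8k/M$, and $e^{|\omega|^\alpha}\le e^{k/4}$ on it. The contribution to (11) is thus at most $K(2\tau M)^jke^{-7k/4}$. Finally, $2^j\le j!\,r^{-j}e^{2r}$, and $ke^{-7k/4}\le KM^{-\alpha/2}$ because $1\le M\le k$. ∎

### G. Proof of Theorem 3

The claim is that $s_*\asymp\sqrt\ell\,\mathcal M_\alpha(\ell)/\ln(e+\mathcal M_\alpha(\ell))$. The lower bound is case 2 of Lemma 3(b).

For the upper bound, use the receiver of Lemma 4. Take $k=\lceil\ell\rceil$ if $\alpha\le1$, and $k=\lceil2\gamma\ell/\ln\ell\rceil$ if $\alpha>1$. Set
$$M=\max\{M_0,\,2eB,\,(2K_0)^{10/\alpha}\}\,\Sigma_k,\qquad r=\frac\alpha{10}\ln M,\qquad s=\frac{8\tau M\sqrt\ell}r.$$
Then $M\asymp\mathcal M_\alpha(\ell)$, so $s$ has the required order. For large $\ell$ we have $M\le k\le4\ell$, $r=\mathcal O(\ln\ell)$, and $s\ge M$. We also have $(2B/M)^k\le\epsilon$. For $\alpha>1$, this uses $\Sigma_k\ge k^{1/\gamma}\ge\ell^{1/(2\gamma)}$.

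By Lemmas 1 and 4, we may take $b_j=\epsilon^2B^j$. The second term of (3) is then at most $\epsilon/2$. Since $M^{-\alpha/2}=e^{-5r}$ and $e^r\ge2K_0$, Lemma 4 also gives
$$\|\psi_j-\phi_j\|_\infty\le\tfrac12e^{-r}j!\,(\tau M/r)^j.\tag{14}$$

We next show that $1+a(u)\ge0$ for all $y$ and all $|u|\le2\sqrt\ell$. For such $u$ and $j\le k$, Minkowski's inequality gives $|\mathrm{He}_j(u)|\le(|u|+\sqrt j)^j\le(4\sqrt\ell)^j$. By (14), replacing each $\psi_j$ by $\phi_j$ changes $a(u)$ by at most $\frac12e^{-r}\sum_{j\ge1}2^{-j}=\frac12e^{-r}$. It therefore suffices to prove
$$1-W(y)+W(y)E_u(y)\ge\tfrac12e^{-r},\qquad E_u(y)=\sum_{j=0}^k\mathrm{He}_j(u)\frac{(y/s)^j}{j!}.\tag{15}$$

Suppose $|y|\le2\tau M$. Then $|y|/s\le r/(4\sqrt\ell)$, so $e^{uy/s-y^2/(2s^2)}\ge e^{-r}$. On the circle $|v|=r/(2\sqrt\ell)$ we have $|e^{uv-v^2/2}|\le e^{2r}$. Cauchy's estimate bounds the Taylor remainder by $e^{2r}2^{-k}$, which is at most $\frac12e^{-r}$ for large $\ell$. Thus $E_u(y)\ge\frac12e^{-r}$, and (15) follows from $0\le W\le1$.

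Suppose $|y|>2\tau M$. Lemma 1 gives $|\phi_j(y)|\le(2\tau M)^je^{-2k}$. The left side of (15) is then at least $1-e^{r-2k}\ge1/2$.

It remains to handle $|u|>2\sqrt\ell$. By Lemma 1, (14), and $\sqrt{j!}\le(2\sqrt\ell)^j$, uniformly in $y$,
$$(\mathbb Ea(U)^2)^{1/2}\le\sum_{j=1}^k\frac{\|\psi_j\|_\infty}{s^j\sqrt{j!}}\le\sum_{j\ge1}\Big(\frac{4M}s\Big)^j+\frac12\sum_{j\ge1}4^{-j}\le\frac12,$$
since $M/s\to0$. Hence $\mathbb E[1+a(U)]_-\le\frac12\mathbb P(|U|>2\sqrt\ell)^{1/2}\le\epsilon/2$. Lemma 2 completes the proof. ∎

### H. Proof of Theorem 4

The claimed order is $d\,\mathcal M_\alpha(\ln T)^{2-\alpha}/T$.

*Upper bound.* Take $\psi_1$ from Appendix G with $\epsilon=1/T$. For $|x|\le B$, its bias is at most $B/T$. Lemma 4 with $j=r=1$ gives $\|\psi_1-\phi_1\|_\infty\le KM^{1-\alpha/2}$. Therefore
$$\mathbb E\psi_1(x+\xi)^2\le2\,\mathbb E\min\{(x+\xi)^2,16M^2\}+KM^{2-\alpha}\le KM^{2-\alpha}.$$
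Let $\boldsymbol w_{t+1}$ be the projection of $\boldsymbol w_t-\psi_1(\boldsymbol y_t)/(t+1)$ onto $\mathcal W$, and put $e_t=\mathbb E\|\boldsymbol w_t-\boldsymbol w^*\|_2^2$. Strong convexity gives $\langle\nabla f(\boldsymbol w),\boldsymbol w-\boldsymbol w^*\rangle\ge\|\boldsymbol w-\boldsymbol w^*\|_2^2$ on $\mathcal W$. So, for $t<T$,
$$e_{t+1}\le\Big(1-\frac2{t+1}\Big)e_t+\frac{2dB^2}{T(t+1)}+\frac{KdM^{2-\alpha}}{(t+1)^2}\le\frac{t-1}{t+1}e_t+\frac A{(t+1)^2},$$
where $A=d(2B^2+KM^{2-\alpha})$. Then $e_1\le A$, and induction gives $e_T\le A/T$.

*Lower bound, step 1: small bias forces large variance.* Let $I=[-B/2,B/2]$. Take $M$ from case 2 of Lemma 3, with $B/2$ in place of $B$ and $\ell=\frac12\ln T$. Write $\|\psi\|_p^2=\int\psi^2p$. We claim that
$$\sup_{x\in I}|P\psi(x)-x|\le\tfrac B2T^{-1/4}\quad\Longrightarrow\quad\|\psi\|_p\ge cM^{1-\alpha/2}.\tag{16}$$
This is clear if $\|\psi\|_p>M$. Otherwise, apply Lemma 3(a) to $\psi/M$ and $F(\zeta)=\zeta/M$. It gives $P\psi\ge M/4$ on $[M/2,M]$.

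Let $\bar p(y)=\int_{M/2}^Mp(y-x)dx$, so that $\int\bar p=M/2$. We have $\bar p\le1$ everywhere, and $\bar p(y)\le KMp(y)$ for $|y|>2M$. Hence $\bar p\le KM^{1+\alpha}p$ on $\mathbb R$, and
$$\frac{M^2}8\le\int\psi\bar p\le\|\psi\|_p\Big(\int\frac{\bar p^2}p\Big)^{1/2}\le K\|\psi\|_pM^{1+\alpha/2}.$$
This proves (16).

*Step 2: two nearly indistinguishable data laws.* On continuous functions on $I$, define the seminorm
$$\mathsf N(g)=\inf_{\|\psi\|_p<\infty}\Big\{\sup_I|g-P\psi|+\|\psi\|_p/\sqrt T\Big\}.$$
By (16), $\Delta:=\mathsf N(x\mapsto x)\ge cM^{1-\alpha/2}/\sqrt T$ for large $T$. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $I$ with $\int x\,d\nu=\Delta$ and $|\int g\,d\nu|\le\mathsf N(g)$ for all $g$. Since $\mathsf N(g)\le\sup_I|g|$ and $\mathsf N(P\psi)\le\|\psi\|_p/\sqrt T$,
$$|\nu|(I)\le1,\qquad\int\frac{(\nu*p)^2}p\le\frac1T.$$
Because $p$ is even, replacing $\nu$ by its odd part preserves these two bounds and the value $\Delta$. Its positive and negative parts then have equal mass, at most $1/2$. Complete each to a probability law $\pi_\pm$ by adding an atom at zero. The means of $\pi_\pm$ differ by $\Delta$, and $\pi_\pm*p\ge p/2$. Thus
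$$\mathrm{KL}(\pi_+*p\,\|\,\pi_-*p)\le\int\frac{(\nu*p)^2}{\pi_-*p}\le\frac2T.$$

*Step 3: the training instance.* Choose $d$ independent uniform signs. In each round, let the data sample $\boldsymbol\theta_t$ have independent entries with laws $\pi_\pm$ according to these signs. Take $f(\boldsymbol w)=\frac12\mathbb E\|\boldsymbol w-\boldsymbol\theta_t\|_2^2$ and $\boldsymbol x_t=\boldsymbol w_t-\boldsymbol\theta_t$. For each choice of signs, this is an instance with $\boldsymbol w^*=\mathbb E\boldsymbol\theta_t$.

Whatever it broadcasts, the server learns only the i.i.d. vectors $\boldsymbol\theta_t-\boldsymbol\xi_t$. Each sign affects only its own coordinate, where the divergence over $T$ rounds is at most $2$. By the Bretagnolle–Huber inequality, any guess of that sign errs with probability at least $e^{-2}/4$. Each coordinate therefore contributes at least $e^{-2}\Delta^2/16$ to the average squared error. Summing over the coordinates gives $cdM^{2-\alpha}/T$. ∎
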